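\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rs}{r_{\star}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\fro}[1]{\Vert #1\Vert_F}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\col}{col}

\title{Gradient descent remains a power method: A short proof of the\\
guarantees for overparameterized low-rank matrix reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
St\"oger and Soltanolkotabi proved that gradient descent from a small random
initialization reconstructs a low-rank positive semidefinite matrix from
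restricted isometry measurements, however overparameterized the model is.
We give a short and elementary proof of their theorem. It rests on an exact
identity: each gradient step is a step of a perturbed power method acting on
the left, combined with a contraction acting on the right. By following single
vectors under this power method we show that (I) the iterates stay close to
matrices of the correct rank and (II) their component in the true column space
grows to constant size. A descent inequality then shows that (III) the error
decays geometrically to a floor set by the initialization. The rotation of the
singular subspaces of the iterates never has to be estimated. The proof covers
every width and the whole original range of initialization scales, under
weaker conditions on the restricted isometry constant and the step size.
\end{abstract}

\section{Introduction}

A model with more parameters than data can usually fit the data in many ways,
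and most of these fits generalize poorly. Gradient descent started near the
origin often finds a good one nonetheless. Low-rank matrix reconstruction is
among the few nonlinear problems where this can be proved. Following Li, Ma,
and Zhang \cite{LMZ}, who treated square factors with orthonormal
initialization, St\"oger and Soltanolkotabi \cite{SS} proved it for random
initialization and every width at least the true rank.

Their analysis has three phases. In the spectral phase the iterates are
compared with a power method. The comparison is accurate only while the
iterates are tiny, so the saddle avoidance and refinement phases use another
tool, a splitting of the iterate into signal and noise. This splitting changes
at every step. Much of the long proof goes into passing from the first tool to
the second and estimating how the splitting moves. This raises a question.
\begin{quote}
\emph{Can the power method describe gradient descent even after the iterates
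have stopped being small?}
\end{quote}
It can, provided that the cubic term of the gradient is moved to the other side
of the iterate instead of being treated as an error.
\begin{quote}
\emph{Up to a \textbf{contraction acting on the right}, gradient descent from
small initialization is a \textbf{perturbed power method} all the way to the
stopping time.}
\end{quote}
This reduces the first two phases to recursions for the lengths of a few
vectors. The last phase then needs only one singular value bound from above
and one from below. The complete argument consists of Lemma~\ref{lem:identity}
and Sections~\ref{sec:prelim}--\ref{sec:mainproof}. Beyond textbook linear
algebra it uses two standard bounds on the extreme singular values of a
Gaussian matrix.

\section{Low-rank matrix recovery by factorized gradient descent}

Let $X\in\R^{n\times\rs}$ have rank $\rs$, and let $A_1,\dots,A_m$ be symmetric
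$n\times n$ matrices. We observe $\cA(XX^T)$, where
$[\cA(Z)]_i=\ip{A_i,Z}/\sqrt m$ for symmetric $Z$. To recover $XX^T$ we choose
a width $r\ge\rs$ and run gradient descent with step size $\mu>0$ on
\[
f(\bar U)=\tfrac14\norm{\cA(\bar U\bar U^T-XX^T)}^2,
\qquad \bar U\in\R^{n\times r}.
\]
The iterates are
\begin{equation}\label{eq:gd}
U_{t+1}=U_t+\mu\,[\cA^*\cA(XX^T-U_tU_t^T)]\,U_t,\qquad U_0=\alpha U,
\end{equation}
where $\alpha>0$ is the scale of initialization. We regard $X$ and $\cA$ as
fixed. The initialization is called \emph{Gaussian} if the entries of $U$ are
independent centered normal variables of variance $1/r$. We write
$k=\min\{r,n\}$.

\section{Main results}

The results are expressed through two standard quantities.

\begin{definition}[Restricted isometry property]
The operator $\cA$ has the restricted isometry property (RIP) of rank $p$ with
constant $\delta$ if $\bigl|\norm{\cA(Z)}^2-\fro Z^2\bigr|\le\delta\fro Z^2$
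for all symmetric $Z$ of rank at most $p$.
\end{definition}

\begin{definition}[Condition number]
We set $\kappa=\norm X/\sigma_{\min}(X)$, where
$\sigma_{\min}(X)=\sigma_{\rs}(X)$.
\end{definition}

Throughout the paper $c=10^{-7}$, and we assume that $\cA$ has the RIP of rank
$2\rs+1$ with constant $\delta$, where
\begin{equation}\label{eq:assume}
\delta\le c\,\kappa^{-2}\rs^{-1/2}
\qquad\text{and}\qquad
\mu\le c\,\kappa^{-2}\norm X^{-2}.
\end{equation}
In \cite{SS} both conditions have $\kappa^{-4}$ in place of $\kappa^{-2}$. The
symbol $\lesssim$ hides an absolute constant, which in a hypothesis is
understood to be sufficiently small. The symbols $C,\tilde C,C_1,C_2,\tilde c$
denote positive absolute constants.

\subsection{General case: $r>\rs$}

The following is the main theorem of St\"oger and Soltanolkotabi
\cite[Theorem 3.3]{SS}, under the weaker assumption \eqref{eq:assume}.

\begin{theorem}\label{thm:main}
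Assume \eqref{eq:assume} and let the initialization be Gaussian.
\begin{enumerate}
\item Let $r\ge2\rs$ and
\[
\alpha\lesssim\min\Bigl\{\frac{k^{1/4}}{\kappa^{1/2}n^{3/4}}
\Bigl(2\kappa^2\sqrt{n/k}\Bigr)^{-6\kappa^2},\ \frac1{\kappa^7n}\Bigr\}\norm X.
\]
With probability at least $1-Ce^{-\tilde cr}$ there is an iteration
\[
\hat t\lesssim\frac1{\mu\sigma_{\min}(X)^2}
\ln\Bigl(\frac{C_1n\kappa}{k}\cdot
\max\Bigl\{1,\frac{\kappa\rs}{k-\rs}\Bigr\}\cdot\frac{\norm X}\alpha\Bigr)
\]
at which
\[
\frac{\fro{U_{\hat t}U_{\hat t}^T-XX^T}}{\norm X^2}\lesssim
\frac{n^{21/16}\kappa^{81/16}\rs^{1/8}}{k^{15/16}}
\Bigl(\frac\alpha{\norm X}\Bigr)^{21/16}.
\]
\item Let $\rs<r<2\rs$, $0<\varepsilon<1$, and
\[
\alpha\lesssim\min\Bigl\{\frac{\varepsilon^{1/2}}{\kappa^{1/2}n^{3/4}}
\Bigl(\frac{2\kappa^2\sqrt{rn}}\varepsilon\Bigr)^{-6\kappa^2},\
\frac\varepsilon{\kappa^7n}\Bigr\}\norm X.
\]
With probability at least
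$1-(\tilde C\varepsilon)^{r-\rs+1}-e^{-\tilde cr}$ there is an
iteration\footnote{In \cite[Theorems 3.3 and 3.4]{SS} the exponential term is
printed with a plus sign, which would allow probabilities above one. We use
the sign of \cite[Lemma 8.7]{SS}.}
\[
\hat t\lesssim\frac1{\mu\sigma_{\min}(X)^2}
\ln\Bigl(\frac{C_2\kappa n^2}{\varepsilon^2(r-\rs)}\cdot
\frac{\norm X}\alpha\Bigr)
\]
at which
\[
\frac{\fro{U_{\hat t}U_{\hat t}^T-XX^T}}{\norm X^2}\lesssim
\rs^{1/8}(r-\rs)^{3/8}\kappa^{81/16}
\Bigl(\frac n\varepsilon\cdot\frac\alpha{\norm X}\Bigr)^{21/16}.
\]
\end{enumerate}
\end{theorem}

We deduce this from a deterministic statement, Theorem~\ref{thm:det}, whose
error bound has exponent $1.99$ in the scale of initialization. The same
statement yields the two companion results \cite[Theorems 3.4 and 3.5]{SS}.

\subsection{Special case: $r=\rs$}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:assume}, let $r=\rs$, and let the initialization be Gaussian.
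Let $0<\varepsilon<1$ and
\[
\alpha\lesssim\min\Bigl\{\frac{\varepsilon^{1/2}}{\kappa^{1/2}n^{3/4}}
\Bigl(\frac{2\kappa^2\sqrt{rn}}\varepsilon\Bigr)^{-6\kappa^2},\
\frac{\varepsilon^2}{\kappa^7n\sqrt{\rs}}\Bigr\}\norm X.
\]
With probability at least $1-\tilde C\varepsilon-e^{-\tilde c\rs}$ there is an
iteration $\hat t$ with
\[
\hat t\lesssim\frac{1}{\mu\sigma_{\min}(X)^2}
\ln\frac{8\kappa^3n^3\norm X}{\varepsilon^2\alpha},
\qquad
\frac{\fro{U_{\hat t}U_{\hat t}^T-XX^T}}{\norm X^2}\lesssim
\rs^{1/8}\kappa^{81/16}\Bigl(\frac{n\alpha}{\varepsilon\norm X}\Bigr)^{21/16}.
\]
\end{theorem}

\subsection{Special case: $r=n$ with orthonormal initialization}

\begin{theorem}\label{thm:orth}
Assume \eqref{eq:assume}. Let $r=n$, $U^TU=\Id$, and
$\alpha\le c\,\sigma_{\min}(X)/(\kappa^2n)$. Then there is an iteration
$\hat t$ with
\[
\hat t\lesssim\frac1{\mu\sigma_{\min}(X)^2}\ln\frac{\norm X}\alpha,
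\qquad
\frac{\fro{U_{\hat t}U_{\hat t}^T-XX^T}}{\norm X^2}\lesssim
\frac{\rs^{1/8}n^{3/8}}{\kappa^{3/16}}\Bigl(\frac\alpha{\norm X}\Bigr)^{21/16}.
\]
\end{theorem}

\section{Related work}

\noindent\textbf{Matrix sensing from small initialization:}
The analysis in \cite{LMZ} transports a subspace along the iteration. The
paper \cite{SS} replaces it by a splitting that depends only on the current
iterate, and adds the spectral phase. That scheme has been extended to noisy
measurements \cite{DQJZZ}, incremental learning \cite{JLLDL}, and asymmetric
matrices \cite{SSX}. We take from \cite{SS} the idea of a power method for
$\cA^*\cA(XX^T)$, the argument that bounds $\norm{U_t}$, and the treatment of
the Gaussian initialization. The use of the RIP on nearly low-rank matrices
follows \cite{LMZ,SS}. No lemma of these papers is assumed.

\medskip
\noindent\textbf{Simplified analyses:}
The closest simplification we know is due to Wind \cite{Wind}. He treats the
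asymmetric problem by absorbing measurement and discretization errors into one
perturbation of gradient flow, and obtains error exponents arbitrarily close
to $2$. We also merge these two errors. His proof retains the moving splitting
of \cite{SS}. His sensing theorem assumes bounded initial misalignment, which
for a random start essentially requires a width of order $n$, so it leaves out
the narrow factors allowed in Theorem~\ref{thm:main}. Mohammadi et
al.~\cite{MTTSJ} decouple the dynamics by a Schur complement, for gradient
flow with a fully observed matrix. Ma, Liang, and Fattahi \cite{MLF} derive a
sensing guarantee from a general framework, for a randomly perturbed variant
of gradient descent.

\medskip
\noindent\textbf{Riccati equations and power methods:}
A matrix Riccati equation becomes linear when one follows the graph of its
solution \cite{Reid}. The Riccati structure of gradient flows for matrix
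factorization is also well known \cite{HPS,YHM,TFHV}. The vectors $(w_t,z_t)$
below are a discrete and perturbed form of this classical linearization.
Lemma~\ref{lem:cone} is a cone estimate of the kind used in hyperbolic
dynamics and in the noisy power method of Hardt and Price \cite{HP}. The last
phase is a gradient domination argument in the manner of Polyak
\cite{Polyak}, in which Lemma~\ref{lem:PL} plays the role of
\cite[Lemma B.4]{SS}. Our contribution is to apply these devices to the exact
iteration \eqref{eq:gd} and to show that they suffice for the full theorem.

\section{Overview and key ideas of the proof}

\subsection{Factoring the gradient step}

Set $\cE=\cA^*\cA-\Id$, $M=\cA^*\cA(XX^T)$, and $P_t=U_tU_t^T$. Whenever
$\mu\norm{U_t}^2<1$, define
\[
R_t=\Id-\mu U_t^TU_t,\qquad
F_t=\bigl(\mu MP_t-\cE(P_t)\bigr)(\Id-\mu P_t)^{-1}.
\]

\begin{lemma}\label{lem:identity}
If $\mu\norm{U_t}^2<1$, then $R_t$ is invertible, $\norm{R_t}\le1$, and
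\begin{equation}\label{eq:identity}
U_{t+1}=(\Id+\mu M+\mu F_t)\,U_tR_t.
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of the symmetric matrix $R_t$ lie in $(0,1]$. We have
$U_tR_t=(\Id-\mu P_t)U_t$ and
\[
(\Id+\mu M+\mu F_t)(\Id-\mu P_t)=\Id+\mu\bigl(M-P_t-\cE(P_t)\bigr)
=\Id+\mu\cA^*\cA(XX^T-P_t).\qedhere
\]
\end{proof}

We undo the right factor by moving the test vector. Given $w_0\in\R^r$, let
$w_{t+1}=R_t^{-1}w_t$ and $z_t=U_tw_t$. Then \eqref{eq:identity} becomes a
perturbed power method,
\begin{equation}\label{eq:power}
z_{t+1}=(\Id+\mu M+\mu F_t)\,z_t.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors for
the $\rs$ largest eigenvalues of $M$. We measure $z_t$ by the two numbers
\[
a_t=\norm{\Pi z_t},\qquad b_t=\norm{(\Id-\Pi)z_t}.
\]

\subsection{From vectors to the three phases}

For every $w_0$, the difference $b_t-a_t$ grows at most at a very slow
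exponential rate. Hence $U_t$ is small on the kernel of $\Pi U_t$, so
$\sigma_{\rs+1}(U_t)$ is small. For $w_0$ in the row space of $\Pi U_0$, the
number $a_t$ grows geometrically from the first step onwards. The increments
of $\norm{w_t}^2$ are of order $\mu\norm{z_t}^2$, so their sum is controlled
by $a_t^2$. The ratio $a_t/\norm{w_t}$ therefore reaches a constant, which
bounds the $\rs$-th singular value from below. This treats the spectral and
saddle avoidance phases together. In the refinement phase the two singular
value bounds make the gradient large compared with the error, and the error
contracts.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and standing assumptions}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\col$ for the
column space, and $\Pi_X$ for the orthogonal projection onto $\col(X)$.
Singular values are listed in decreasing order and padded with zeros. Let
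$Y_t\in\R^{n\times r}$ be the singular value decomposition of $U_t$ truncated
after $\rs$ terms, and let $N_t=P_t-Y_tY_t^T$. Then
\begin{equation}\label{eq:svd}
N_t\succeq0,\quad N_tY_t=0,\quad
\norm{U_t-Y_t}=\sigma_{\rs+1}(U_t),\quad
\Tr N_t\le k\,\sigma_{\rs+1}(U_t)^2.
\end{equation}

The iteration and all our statements are invariant under the rescaling
$(X,U_t,\mu)\mapsto(X/s,U_t/s,\mu s^2)$. We therefore assume from now on that
\[
\sigma_{\min}(X)=1,\qquad\text{so that}\qquad
\norm X=\kappa,\qquad\mu\le c\kappa^{-4}.
\]
Until the end of Section~\ref{sec:refine}, $U_0$ is an arbitrary matrix with
$\sigma_{\rs}(\Pi U_0)>0$ whose size $\eta=\norm{U_0}$ and misalignment
$\gamma=\norm{U_0}/\sigma_{\rs}(\Pi U_0)\ge1$ satisfy
\begin{equation}\label{eq:init}
\kappa k\,\eta\le c\qquad\text{and}\qquad\sqrt k\,\eta\le\gamma^{-6\kappa^2}.
\end{equation}
We set
\[
\rho=30c,\quad\eta_t=(1+3\rho\mu)^t\eta,\quad\ell=\ln(1/\eta),\quad
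t_1=\lceil4\ell/\mu\rceil,\quad\hat t=\lfloor500\ell/\mu\rfloor.
\]
For $t\le\hat t$ we have $\eta_t\le\eta^{1-1500\rho}\le\eta^{0.995}$, and hence
\begin{equation}\label{eq:nu}
k\eta_t^2\le\nu:=k\eta^{1.99}\le c.
\end{equation}

\subsection{Consequences of the restricted isometry property}

The first lemma is the usual polarization argument, see \cite{CP}.

\begin{lemma}\label{lem:rip}
If $Z$ is symmetric of rank at most $2\rs$ and $N\succeq0$, then
$\norm{\cE(Z\pm N)}\le\delta(\fro Z+\Tr N)$.
\end{lemma}

\begin{proof}
Let $\fro Z=1$, let $v$ be a unit vector, and put $Z_\pm=Z\pm vv^T$. Since
$\cE$ is self-adjoint, the RIP gives
\[
4\,|v^T\cE(Z)v|=|\ip{\cE(Z_+),Z_+}-\ip{\cE(Z_-),Z_-}|
\le\delta\bigl(\fro{Z_+}^2+\fro{Z_-}^2\bigr)=4\delta.
\]
As $\cE(Z)$ is symmetric, this shows $\norm{\cE(Z)}\le\delta\fro Z$. Apply the
same bound to each rank-one term in the eigendecomposition of $N$.
\end{proof}

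In particular $\norm{M-XX^T}\le\delta\sqrt{\rs}\,\kappa^2\le c$. By Weyl's
inequality, the $\rs$ largest eigenvalues of $M$ lie in $[1-c,\kappa^2+c]$ and
the others lie in $[-c,c]$. The projections $\Pi$ and $\Pi_X$ have equal rank
and the nonzero eigenvalues of $XX^T$ are at least $1$, so
\begin{equation}\label{eq:proj}
\norm{\Pi-\Pi_X}=\norm{(\Id-\Pi)\Pi_X}\le\norm{(\Id-\Pi)XX^T}
\le\norm{(\Id-\Pi)M}+c\le2c.
\end{equation}
The RIP also controls the perturbation in \eqref{eq:power}.

\begin{lemma}\label{lem:F}
If $\norm{U_t}\le2\kappa$ and $\Tr N_t\le1$, then
$\norm{F_t}\le\rho\min\{1,k\norm{U_t}^2\}$.
\end{lemma}

\begin{proof}
We have $\mu\norm{P_t}\le4c$, so $\norm{(\Id-\mu P_t)^{-1}}\le2$. Also
$\mu\norm M\le2c\kappa^{-2}$. Lemma~\ref{lem:rip}, applied to
$P_t=Y_tY_t^T+N_t$, yields
\[
\norm{F_t}\le2\bigl(\mu\norm M+\delta\sqrt{\rs}\bigr)\norm{U_t}^2
+2\delta\Tr N_t\le6c\kappa^{-2}\norm{U_t}^2+2c\Tr N_t.
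\]
This is at most $26c$ by hypothesis, and at most $8ck\norm{U_t}^2$ by
\eqref{eq:svd}.
\end{proof}

\section{Analysis of the spectral and saddle avoidance phases}

We begin with a single step of the power method.

\begin{lemma}\label{lem:cone}
If \eqref{eq:power} holds with $\norm{F_t}\le\rho$, then
\begin{align}
a_{t+1}&\ge\bigl(1+(1-\rho)\mu\bigr)a_t-\mu\norm{F_t}(a_t+b_t),
\label{eq:a}\\
b_{t+1}-a_{t+1}&\le(1+3\rho\mu)(b_t-a_t).\label{eq:ba}
\end{align}
\end{lemma}

\begin{proof}
The matrix $M$ commutes with $\Pi$, and
$\norm{F_tz_t}\le\norm{F_t}(a_t+b_t)$. The eigenvalue bounds for $M$ thus give
\eqref{eq:a} as well as $b_{t+1}\le(1+\rho\mu)b_t+\rho\mu(a_t+b_t)$.
Subtracting, we get
\[
b_{t+1}-a_{t+1}\le(1+3\rho\mu)b_t-\bigl(1+(1-3\rho)\mu\bigr)a_t.
\]
This implies \eqref{eq:ba} because $1-3\rho\ge3\rho$.
\end{proof}

The next lemma shows that the iterates stay bounded and nearly of rank $\rs$.

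\begin{lemma}\label{lem:noise}
For $0\le t\le\hat t$ the following hold.
\begin{enumerate}
\item[(i)] $\norm{U_t}\le\min\{2\kappa,\ (1+2\mu\kappa^2)^t\eta\}$.
\item[(ii)] $b_t\le a_t+\eta_t\norm{w_0}$ for every $w_0\in\R^r$.
\item[(iii)] $\sigma_{\rs+1}(U_t)\le\eta_t$, $\ \Tr N_t\le\nu$, and
$\norm{F_t}\le\rho\min\{1,k\norm{U_t}^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claims (i) and (ii) are clear for $t=0$. Assume that they hold up to time
$t\le\hat t$. Then Lemma~\ref{lem:identity} applies up to time $t$. We prove
(iii) at time $t$, and then (i) and (ii) at time $t+1$.

Let $w\in\ker(\Pi U_t)$ and choose $w_0=R_0\cdots R_{t-1}w$. Then $w_t=w$,
$a_t=0$, and $\norm{w_0}\le\norm w$. By (ii),
$\norm{U_tw}=b_t\le\eta_t\norm w$. The kernel has codimension at most $\rs$,
so $\sigma_{\rs+1}(U_t)\le\eta_t$ by the Courant--Fischer theorem. The rest of
(iii) follows from \eqref{eq:svd}, \eqref{eq:nu}, and Lemma~\ref{lem:F}.

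Now \eqref{eq:ba} gives (ii) at time $t+1$. Since
$\norm M+\norm{F_t}\le2\kappa^2$, identity \eqref{eq:identity} gives
\[
\norm{U_{t+1}}\le(1+2\mu\kappa^2)\norm{U_tR_t},
\]
which proves the second bound in (i). The singular values of $U_tR_t$ are
obtained from those of $U_t$ by the map $x\mapsto x(1-\mu x^2)$, which is
increasing on $[0,2\kappa]$. Hence
$\norm{U_{t+1}}\le(1+2\mu\kappa^2)(1-4\mu\kappa^2)\,2\kappa\le2\kappa$.
\end{proof}

The main result of this section says that the signal reaches constant size by
time $t_1$ and keeps it.

\begin{lemma}\label{lem:signal}
For $t_1\le t\le\hat t$ we have $\sigma_{\rs}(\Pi_XU_t)\ge1/4$.
\end{lemma}

\begin{proof}
Let $w_0$ be a unit vector in the row space of $\Pi U_0$, and set
$s_t=(1+\mu/2)^t\eta/\gamma$. Then $a_0\ge s_0$. All times below are at most
$\hat t$.

\medskip
\noindent\textbf{Growth of $a_t$:}
Let $q=1/(6\kappa^2)$. We use Lemma~\ref{lem:noise}, the inequalities
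$\min\{1,x^2\}\le x^q$ and $(1+x)^q\le1+qx$ for $x\ge0$, and the second
condition in \eqref{eq:init}. They give
\[
\norm{F_t}\le\rho\bigl(\sqrt k\,\norm{U_t}\bigr)^q
\le\rho\bigl(\sqrt k\,\eta\bigr)^q(1+2\mu\kappa^2)^{qt}
\le\rho\gamma^{-1}(1+\mu/3)^t.
\]
As $(1+\mu/3)(1+3\rho\mu)\le1+\mu/2$, it follows that
$\norm{F_t}\eta_t\le\rho s_t$. If $a_t\ge s_t$, we thus have
\[
\norm{F_t}(a_t+b_t)\le\norm{F_t}(2a_t+\eta_t)\le3\rho a_t,
\]
and \eqref{eq:a} gives $a_{t+1}\ge(1+(1-4\rho)\mu)a_t$. By induction,
\begin{equation}\label{eq:growth}
a_t\ge s_t\qquad\text{and}\qquad a_{t+1}\ge(1+\mu/2)a_t.
\end{equation}
Condition \eqref{eq:init} implies $\gamma\le\eta^{-1/6}$. Hence
$a_t\ge e^{\mu t/3}\eta^{7/6}\ge1$ for $t\ge t_1$.

\medskip
\noindent\textbf{Growth of $w_t$:}
We have $(1-x)^{-2}\le1+3x$ for $0\le x\le4c$, so
$R_t^{-2}\preceq\Id+3\mu U_t^TU_t$. Moreover,
$\norm{z_t}^2=a_t^2+b_t^2\le3a_t^2+2\eta_t^2$ by Lemma~\ref{lem:noise}(ii).
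With \eqref{eq:growth} and the definition of $\eta_t$ we obtain
\[
\norm{w_{t+1}}^2-\norm{w_t}^2\le3\mu\norm{z_t}^2\le9\mu a_t^2+6\mu\eta_t^2
\le9(a_{t+1}^2-a_t^2)+\frac{\eta_{t+1}^2-\eta_t^2}\rho.
\]
Summing and using \eqref{eq:nu} gives
$\norm{w_t}^2\le1+9a_t^2+\eta_t^2/\rho\le2+9a_t^2$.

\medskip
\noindent\textbf{Conclusion:}
For $t\ge t_1$ we have $a_t\ge1$, so $\norm{w_t}\le\sqrt{11}\,a_t$ and
$\norm{z_t}\le3a_t$. By \eqref{eq:proj},
\[
\norm{\Pi_XU_tw_t}\ge a_t-2c\norm{z_t}\ge(1-6c)a_t\ge\tfrac14\norm{w_t}.
\]
The map $w_0\mapsto w_t$ is linear and invertible. Therefore
$\norm{\Pi_XU_tw}\ge\norm w/4$ on a subspace of dimension $\rs$, and the
Courant--Fischer theorem gives the claim.
\end{proof}

\section{Analysis of the refinement phase}\label{sec:refine}

We first bound the error of a rank-$\rs$ factor by the gradient of the fully
observed loss.

\begin{lemma}\label{lem:PL}
Let $Y\in\R^{n\times r}$ have rank at most $\rs$ and satisfy
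$\sigma_{\rs}(\Pi_XY)\ge1/5$. Then $\Gamma=XX^T-YY^T$ satisfies
$\fro\Gamma^2\le50\fro{\Gamma Y}^2$.
\end{lemma}

\begin{proof}
The inequality $\norm x\le5\norm{Y^Tx}$ holds for $x\in\col(X)$ by hypothesis.
It holds for $x\in\col(Y)$ because $\sigma_{\rs}(Y)\ge1/5$. Let $Q$ be the
orthogonal projection onto $\col(Y)$. The columns of $Q\Gamma$ lie in
$\col(Y)$, and those of $\Gamma(\Id-Q)=XX^T(\Id-Q)$ lie in $\col(X)$. Since
$\Gamma$ is symmetric and $Y^TQ=Y^T$,
\[
\fro\Gamma^2=\fro{Q\Gamma}^2+\fro{\Gamma(\Id-Q)}^2
\le25\fro{Y^T\Gamma}^2+25\fro{Y^T\Gamma(\Id-Q)}^2\le50\fro{\Gamma Y}^2.
\qedhere
\]
\end{proof}

This yields a contraction of the error $\Delta_t=XX^T-U_tU_t^T$.

\begin{lemma}\label{lem:contract}
For $t_1\le t<\hat t$ we have
$\fro{\Delta_{t+1}}^2\le(1-\mu/60)\fro{\Delta_t}^2+\mu\nu^2/15$.
\end{lemma}

\begin{proof}
Write $U_{t+1}=U_t+\mu G$ with $G=\Delta_tU_t+\cE(\Delta_t)U_t$. Then
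\[
\Delta_t-\Delta_{t+1}=\mu(GU_t^T+U_tG^T)+\mu^2GG^T=\mu(GU_{t+1}^T+U_tG^T).
\]
By Lemma~\ref{lem:noise}(i) this matrix has Frobenius norm at most
$4\kappa\mu\fro G$, and $\norm{\Delta_t}\le4\kappa^2$. Expanding the square and
using $24\mu\kappa^2\le2$, we get
\begin{align}
\fro{\Delta_{t+1}}^2
&\le\fro{\Delta_t}^2-4\mu\ip{\Delta_tU_t,G}+(8+16)\mu^2\kappa^2\fro G^2\notag\\
&\le\fro{\Delta_t}^2-4\mu\ip{\Delta_tU_t,G}+2\mu\fro G^2\notag\\
&=\fro{\Delta_t}^2-2\mu\fro{\Delta_tU_t}^2+2\mu\fro{\cE(\Delta_t)U_t}^2.
\label{eq:descent}
\end{align}
Let $\Gamma=XX^T-Y_tY_t^T=\Delta_t+N_t$. Lemmas~\ref{lem:noise}
and~\ref{lem:signal} give $\sigma_{\rs}(\Pi_XY_t)\ge1/4-\eta_t\ge1/5$. From
Lemma~\ref{lem:PL}, $N_tY_t=0$, and $Y_tY_t^T\preceq U_tU_t^T$ we conclude that
\[
\fro\Gamma^2\le50\fro{\Gamma Y_t}^2=50\fro{\Delta_tY_t}^2
\le50\fro{\Delta_tU_t}^2.
\]
Next, $\fro{U_t}^2\le4\rs\kappa^2+\nu\le5\rs\kappa^2$, so Lemma~\ref{lem:rip}
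gives
\[
\fro{\cE(\Delta_t)U_t}^2\le5\rs\kappa^2\delta^2(\fro\Gamma+\nu)^2
\le10c^2(\fro\Gamma^2+\nu^2).
\]
Inserting both bounds into \eqref{eq:descent} yields
\[
\fro{\Delta_{t+1}}^2\le\fro{\Delta_t}^2-\frac\mu{30}\fro\Gamma^2
+\frac\mu{30}\nu^2.
\]
Finally $\fro\Gamma^2\ge\frac12\fro{\Delta_t}^2-\nu^2$, because
$\fro{N_t}\le\Tr N_t\le\nu$.
\end{proof}

We can now state the deterministic theorem behind all the main results.

\begin{theorem}\label{thm:det}
Let $\sigma_{\min}(X)=1$ and $r\ge\rs$, and assume \eqref{eq:assume} and
\eqref{eq:init}. Then at $\hat t=\lfloor500\mu^{-1}\ln(1/\norm{U_0})\rfloor$ we
have
\[
\fro{U_{\hat t}U_{\hat t}^T-XX^T}\le7k\norm{U_0}^{1.99}.
\]
In particular,
\begin{equation}\label{eq:relative}
\frac{\fro{U_{\hat t}U_{\hat t}^T-XX^T}}{\norm X^2}
\le\frac{7k^{3/8}}{\kappa^{11/16}}
\Bigl(\frac{\norm{U_0}}{\norm X}\Bigr)^{21/16}.
\end{equation}
\end{theorem}

\begin{proof}
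Since $\hat t-t_1\ge480\ell/\mu$, iterating Lemma~\ref{lem:contract} gives
$\fro{\Delta_{\hat t}}^2\le\eta^8\fro{\Delta_{t_1}}^2+4\nu^2$. By
Lemma~\ref{lem:noise}(i) and \eqref{eq:init},
$\fro{\Delta_{t_1}}\le5\sqrt k\,\kappa^2\le5k\eta^{-2}$. Thus
$\fro{\Delta_{\hat t}}\le5k\eta^2+2\nu\le7\nu$. For \eqref{eq:relative}, note
that $\eta\le1/k$ implies
$\nu\le k\eta^{5/8}\eta^{21/16}\le k^{3/8}\eta^{21/16}$, and recall that
$\norm X=\kappa$.
\end{proof}

\section{Proof of the main results}\label{sec:mainproof}

It remains to check \eqref{eq:init} for each initialization. We keep the
normalization $\sigma_{\min}(X)=1$.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:exact}}

Let $H\in\R^{n\times r}$ and $H'\in\R^{\rs\times r}$, with $r\ge\rs$, each have
independent standard normal entries. By \cite[Theorem II.13]{DS} and
\cite[Theorem 1.1]{RV}, there are absolute constants $C_0,c_0>0$ such that for
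all $u,\varepsilon>0$,
\begin{align*}
\mathbb P\bigl(\norm H>\sqrt n+\sqrt r+u\bigr)&\le e^{-u^2/2},\\
\mathbb P\bigl(\sigma_{\rs}(H')\le\varepsilon(\sqrt r-\sqrt{\rs-1})\bigr)
&\le(C_0\varepsilon)^{r-\rs+1}+e^{-c_0r}.
\end{align*}
Fix $K>0$ with $e^{-K^2/2}+e^{-c_0}\le e^{-c_0/2}$ and take $u=K\sqrt r$. The
two exponential terms then add up to at most $e^{-c_0r/2}$. The projection
$\Pi$ does not depend on $U$, so $\sqrt r\,\sigma_{\rs}(\Pi U)$ is distributed
as $\sigma_{\rs}(H')$. Hence, with probability at least
$1-(C_0\varepsilon)^{r-\rs+1}-e^{-c_0r/2}$,
\[
\norm U\le(K+2)\sqrt{n/k}\qquad\text{and}\qquad
\sigma_{\rs}(\Pi U)\ge\varepsilon\Bigl(1-\sqrt{(\rs-1)/r}\Bigr).
\]
We work on this event, and note that $\eta\ge\alpha\,\sigma_{\rs}(\Pi U)$.

\medskip
\noindent\textbf{Case $r\ge2\rs$:}
Take $\varepsilon=1/(2C_0)$ and set $g=\sqrt{n/k}$. The failure probability is
at most $2^{-r/2}+e^{-c_0r/2}$, and $\sigma_{\rs}(\Pi U)\ge1/(8C_0)$. Thus
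$\gamma\lesssim g$ and $1/\eta\le8C_0/\alpha$.

\medskip
\noindent\textbf{Case $\rs\le r<2\rs$:}
Take the given $\varepsilon$ and set $g=\sqrt{rn}/\varepsilon$. Here
$\sigma_{\rs}(\Pi U)\ge\varepsilon/(2r)$ and $r\le2k\le2n$. Thus
$\gamma\lesssim g$ and $1/\eta\le4n/(\varepsilon\alpha)$.

\medskip
In both cases $\gamma\le Cg$ and $\eta\le C\alpha\sqrt{n/k}$ for an absolute
constant $C$. Each of the three hypotheses on $\alpha$, with implicit constant
$c_1$, implies
\[
\alpha\le c_1\min\bigl\{\kappa^{1/2}n^{-1/2}(2\kappa^2g)^{-6\kappa^2},\
\kappa^{-6}n^{-1}\bigr\}.
\]
Consequently
\[
\kappa k\,\eta\le Cc_1\qquad\text{and}\qquad
\sqrt k\,\eta\,\gamma^{6\kappa^2}
\le Cc_1\,\kappa^{1/2}\Bigl(\frac C{2\kappa^2}\Bigr)^{6\kappa^2}.
\]
The function $\kappa^{1/2}(C/(2\kappa^2))^{6\kappa^2}$ is bounded on
$[1,\infty)$. So \eqref{eq:init} holds once $c_1$ is a small enough absolute
constant, and Theorem~\ref{thm:det} applies.

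The bounds on $1/\eta$ give the stated iteration counts with $C_1=8C_0$ and
$C_2=4$, where for $\rs<r<2\rs$ we use $r-\rs\le n$. Finally,
\eqref{eq:relative} and $\eta\le C\alpha n/k$ give
\[
\frac{\fro{U_{\hat t}U_{\hat t}^T-XX^T}}{\norm X^2}
\lesssim k^{3/8}\Bigl(\frac nk\cdot\frac\alpha{\norm X}\Bigr)^{21/16}
=\frac{n^{21/16}}{k^{15/16}}\Bigl(\frac\alpha{\norm X}\Bigr)^{21/16}.
\]
The right-hand side is at most each of the three stated error bounds.\qed

\subsection{Proof of Theorem \ref{thm:orth}}

Here $k=n$, $\gamma=1$, and $\eta=\alpha\le c/(\kappa^2n)$, so \eqref{eq:init}
holds. Theorem~\ref{thm:det} gives the iteration count, and
\eqref{eq:relative} gives the error bound.\qed

\section{Conclusion}

We have reproved the guarantees of \cite{SS} by writing each gradient step as
a perturbed power step combined with a right contraction. One scalar
inequality keeps the iterates nearly low rank, a telescoping sum shows that
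the signal grows, and a descent inequality finishes the proof.

Several restrictions of the original theorem remain. The guarantee holds at a
stopping time, and the RIP constant must be of order $\rs^{-1/2}$. For a
misaligned start, the scale of initialization must still be exponentially
small in $\kappa^2$. This last requirement enters only in the proof of
\eqref{eq:growth}, which is therefore the step to revisit in order to remove
it.

\end{document}
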